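# The Lapidoth–Pfister capacity and the Rényi radius below order one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishwarya and Madiman proved that the Lapidoth–Pfister capacity of order $\alpha$ of a finite channel equals its Rényi radius when $\alpha\ge 1/2$. The extent to which this identity persists for $0<\alpha<1/2$ is studied. It is shown to hold for every channel between Polish alphabets whose radius is below a positive critical value $r(\alpha)$. This value is determined up to absolute constant factors at all such orders, and asymptotically at both ends of the range: $r(\alpha)\sim\alpha^2\log(1/\alpha)$ as $\alpha\to0$, and $r(\alpha)=\log2-(2+o(1))(1-2\alpha)$ as $\alpha\to1/2$. Z-channels attain both asymptotics. Among channels of radius at least a fixed $R>0$, the least possible capacity, divided by $\alpha$, is shown to tend to the step function $\log\lceil e^R\rceil$ as $\alpha\to0$.

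## 1 Introduction

Shannon's mutual information has several inequivalent extensions to Rényi orders, but their differences tend to disappear on maximizing over the input of a channel. Csiszár [3] showed that the definitions of Sibson, Arimoto and Augustin–Csiszár give a finite channel $W$ the same capacity at every positive order. This common value is the Rényi radius $S_\alpha(W)$. The theory of the radius on abstract alphabets is developed by Nakiboğlu [10].

A further mutual information $J_\alpha$, the Rényi divergence to the nearest product measure, was introduced by Lapidoth and Pfister [8] and by Tomamichel and Hayashi [13]. Aishwarya and Madiman [2, Theorems 9 and 10] proved that its capacity also satisfies
$$\mathcal C_{J,\alpha}(W)=S_\alpha(W) \tag{1}$$
for $\alpha\ge1$, and for $1/2\le\alpha<1$ on finite alphabets. Their argument for the second range uses a convexity property that is lost below $1/2$. The formula for $J_\alpha(X;X)$ in [8] shows that (1) itself then fails for noiseless channels.

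We ask how far (1) can nevertheless be extended. It turns out to hold at every order for all sufficiently noisy channels, where noise is measured by the radius alone and the alphabets play no role. The smallest radius at which it can fail is
$$r(\alpha)=\alpha^2\log\frac1\alpha+O\Big(\alpha^3\log^2\frac1\alpha\Big)\qquad(\alpha\to0),$$
and $r(\alpha)$ tends to one bit as $\alpha\to1/2$. We also find how small the capacity can be when the radius is at least a fixed $R>0$. As $\alpha\to0$ the answer is $(1+o(1))\,\alpha\log\lceil e^R\rceil$. Thus a fixed excess of the radius over $\log n$, however slight, asymptotically forces the capacity of a noiseless channel with $n+1$ letters.

The first result rests on a criterion for hypercontractivity of Markov operators, in the sense of Ahlswede and Gács [1]. The principle that a norm bound and a spectral gap together yield hypercontractivity goes back to Glimm [7], and Wang [14] obtained a spectral gap from a small enough $L^2\to L^4$ norm. Here we need the asymptotically optimal threshold for a single application of the operator. Gautier, Hein and Tudisco [5] identify the maximizers of such norms through Birkhoff's contraction ratio. In our range of exponents that method needs bounded cross-ratios of the channel entries, which a small radius does not provide. The formal limits as $\alpha\to0$ of the two sides of (1), divided by $\alpha$, are the tumula and umlaut informations of a channel, studied in [11] and [6]. We know of no earlier proof that $r(\alpha)$ is positive.

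Section 2 contains the definitions. Section 3 reduces everything to finite alphabets and records the elementary bounds. Section 4 proves the hypercontractivity criteria. In Section 5 they are matched against the Z-channel, which gives the estimates for $r(\alpha)$ (Theorem 8). Section 6 treats channels of larger radius (Theorem 9 and Corollary 1).

## 2 Definition of the critical radius

Let $W$ be a channel from a Polish space $S$ to a Polish space $T$, and write $W_x$ for the output distribution at input $x$. Logarithms are natural. For $0<\alpha<1$ we use throughout the abbreviations
$$q=\frac1\alpha,\qquad p=\frac1{1-\alpha},\qquad s=\frac{\alpha}{1-\alpha}=p-1=\frac1{q-1}.$$
The Rényi divergence is $D_\alpha(\mu\Vert\nu)=-p\log\int(d\mu)^\alpha(d\nu)^{1-\alpha}$. It is nondecreasing in $\alpha$, obeys the data processing inequality, and satisfies $D_\alpha(\mu\Vert\nu)=sD_{1-\alpha}(\nu\Vert\mu)$; see [4].

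**Definition 1.** If $\mathbb P_{X,Y}$ is the joint distribution generated by an input distribution $P$ and the channel $W$, let
$$J_\alpha(P,W)=\inf_{\mu\in\mathcal P(S),\,Q\in\mathcal P(T)}D_\alpha(\mathbb P_{X,Y}\Vert\mu\otimes Q).$$
Fixing $\mu=P$ gives Sibson's mutual information $I_\alpha(P,W)$. The Lapidoth–Pfister capacity and the Rényi radius are
$$\mathcal C_{J,\alpha}(W)=\sup_PJ_\alpha(P,W),\qquad S_\alpha(W)=\inf_Q\sup_xD_\alpha(W_x\Vert Q).$$

On finite alphabets put
$$F_\alpha(W_x,Q)=\Big(\sum_yW_x(y)^\alpha Q(y)^{1-\alpha}\Big)^q=e^{-D_{1-\alpha}(Q\Vert W_x)}.$$
Optimizing one marginal by Hölder's inequality gives the known formulas [8, 12]
$$e^{-J_\alpha(P,W)/s}=\max_Q\sum_xP(x)F_\alpha(W_x,Q), \tag{2}$$
$$e^{-I_\alpha(P,W)/s}=\sum_y\Big(\sum_xP(x)W_x(y)^\alpha\Big)^q. \tag{3}$$
For general $T$ and finitely supported $P$, (3) holds with densities and an integral over $y$. By [10, Theorem 1], the radius of any channel is the supremum of $I_\alpha(P,W)$ over finitely supported $P$.

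**Definition 2.** For $0<\alpha<1/2$, the *critical radius* is
$$r(\alpha)=\inf\{S_\alpha(W):\ \mathcal C_{J,\alpha}(W)\ne S_\alpha(W)\}.$$
For $R>0$, the *least capacity at radius $R$* is
$$\Phi_\alpha(R)=\inf\{\mathcal C_{J,\alpha}(W):\ S_\alpha(W)\ge R\}.$$
Both infima run over all channels between all Polish alphabets.

## 3 Basic properties

### 3.1 Reduction to finite alphabets

A *finite reduction* of $W$ is obtained by keeping finitely many inputs and merging the outputs according to a finite measurable partition.

**Proposition 1.** *Let $0<\alpha<1$. With $W'$ ranging over the finite reductions of $W$,*
$$\sup_{W'}\mathcal C_{J,\alpha}(W')\le\mathcal C_{J,\alpha}(W)\le S_\alpha(W)=\sup_{W'}S_\alpha(W').$$

*Proof.* Processing the two coordinates separately maps product measures to product measures. Data processing therefore gives the first inequality, and it also gives $S_\alpha(W')\le S_\alpha(W)$. The second inequality holds because $D_\alpha(\mathbb P_{X,Y}\Vert P\otimes Q)\le\sup_xD_\alpha(W_x\Vert Q)$.

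Now let $P$ be finitely supported. The densities of the corresponding $W_x$ with respect to their sum lie in $[0,1]$. Partition $T$ into finitely many cells on which each density varies by at most $\varepsilon$. Passing to this reduction replaces the densities in (3) by their cell averages. By uniform continuity, $I_\alpha(P,W')\to I_\alpha(P,W)$ as $\varepsilon\to0$. Take the supremum over $P$. ∎

In particular, if (1) fails for $W$, it fails for a finite reduction of no larger radius. So $r(\alpha)$ may be computed over finite channels.

### 3.2 Comparison with order one half

**Proposition 2.** *For $1/2\le\alpha<1$, (1) holds for every channel. For $0<\alpha<1/2$, every channel satisfies*
$$\mathcal C_{J,\alpha}(W)\ge sS_{1/2}(W)\ge sS_\alpha(W),$$
*and the noiseless channel with $N$ letters has radius $\log N$ and capacity $s\log N$.*

*Proof.* For finite channels the first claim is [2, Theorem 10], and Proposition 1 extends it. For $\alpha<1/2$ we have $D_\alpha(\mu\Vert\nu)=sD_{1-\alpha}(\nu\Vert\mu)\ge sD_{1/2}(\mu\Vert\nu)$, which gives the inequalities. The last claim is the computation from [8]: since $F_\alpha(\delta_x,Q)=Q(x)^{q-1}$ with $q>2$, the right side of (2) is $\max_xP(x)$. ∎

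## 4 Relation to hypercontractivity

From now on $0<\alpha<1/2$, so that $p<2<q$ and $s<1$.

### 4.1 The operator attached to a channel

Let $P$ and $\nu$ be probability measures of full support on two finite sets. Expectations, covariances and norms refer to $P$ for functions of $x$ and to $\nu$ for functions of $y$.

**Definition 3.** Let $\Lambda\ge0$. A kernel $k(x,y)=k_x(y)\ge0$ is *$\Lambda$-admissible* if, for all $x$ and $y$,
$$\mathbb E_Pk(\cdot,y)=1,\qquad \mathbb E_\nu k_x=1,\qquad \mathbb E_\nu k_x^q\le m:=e^{s\Lambda}.$$
We write $Af(x)=\mathbb E_\nu[k_xf]$, and $\Vert A\Vert$ for the norm of $A$ from $L^p(\nu)$ to $L^q(P)$. We also put $M=m^{1/q}$ and $\xi=e^{s^2\Lambda}-1$.

Constant functions show that $\Vert A\Vert\ge1$. The operator is *hypercontractive* if $\Vert A\Vert=1$.

**Proposition 3.** *If (1) fails for a finite channel with $S_\alpha(W)\le s^2\Lambda$, then some $\Lambda$-admissible kernel has $\Vert A\Vert>1$.*

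*Proof.* Let $P$ minimize (3) and put $v(y)=\sum_xP(x)W_x(y)^\alpha$. Then $Z:=\sum_yv(y)^q=e^{-S_\alpha(W)/s}$. On the supports of $P$ and $v$ define
$$\nu(y)=v(y)^q/Z,\qquad k(x,y)=W_x(y)^\alpha/v(y).$$
Clearly $\mathbb E_Pk(\cdot,y)=1$ and $\mathbb E_\nu k_x^q=1/Z\le m$. Optimality of $P$ makes $\sum_yW_x(y)^\alpha v(y)^{q-1}$ constant on the support of $P$. Its $P$-average is $Z$, so $\mathbb E_\nu k_x=1$.

Given $Q$, the function $f=(Q/\nu)^{1/p}$ has $\Vert f\Vert_p\le1$, and $F_\alpha(W_x,Q)=Z\,(Af(x))^q$. If $\Vert A\Vert=1$, then (2) gives $J_\alpha(P,W)\ge S_\alpha(W)$, and (1) holds. ∎

### 4.2 Maximal correlation

Let $\rho$ be the $L^2$ norm of $A$ on functions of mean zero, that is, the maximal correlation of the kernel.

**Proposition 4.** *A $\Lambda$-admissible kernel satisfies*
$$\rho^2\le\max_x\Vert k_x-1\Vert_2^2\le\xi\qquad\text{and}\qquad\rho^2\le\sqrt{8/q}\;s^2\Lambda e^{s\Lambda}.$$

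*Proof.* Jensen's inequality under the probability measure $k_x\nu$ gives $\mathbb E k_x^2\le(\mathbb Ek_x^q)^s\le1+\xi$. If $\mathbb Eh=0$ then $Ah(x)=\mathbb E[(k_x-1)h]$, so the first claim follows from the Cauchy–Schwarz inequality.

For the second we use Schur's test with the weight
$$c(y)=\mathbb E_P|k(\cdot,y)-1|=2\,\mathbb E_P(k(\cdot,y)-1)_+.$$
Omitting the $y$ with $c(y)=0$, we have
$$Ah(x)^2\le\mathbb E_\nu\big[|k_x-1|\,c\big]\;\mathbb E_\nu\big[|k_x-1|\,h^2/c\big].$$
The last factor has $P$-average at most $\Vert h\Vert_2^2$. Hence $\rho^2\le\sqrt\xi\,\Vert c\Vert_2\le2\sqrt\xi\,\max_x\Vert(k_x-1)_+\Vert_2$.

For $u\ge0$, Taylor's formula gives $\frac{q(q-1)}2(u-1)_+^2\le u^q-1-q(u-1)$. Thus $\Vert(k_x-1)_+\Vert_2^2\le2s(m-1)/q$, and $\rho^4\le8s\xi(m-1)/q$. Finally, $\xi\le s^2\Lambda e^{s\Lambda}$ and $m-1\le s\Lambda e^{s\Lambda}$. ∎

### 4.3 Extremal functions

Suppose that $k$ is $\Lambda$-admissible and $\lambda:=\Vert A\Vert>1$. By compactness there are $f,g\ge0$ with $\Vert f\Vert_p=\Vert g\Vert_p=1$ and $\mathbb E[g\,Af]=\lambda$. The equality case of Hölder's inequality gives
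$$Af=\lambda g^s,\qquad A^*g=\lambda f^s, \tag{4}$$
where $A^*g(y)=\mathbb E_P[k(\cdot,y)g]$.

Hölder's inequality also gives $Af\le M$, so $\max g\le M^{q-1}$. Since $A^*g\le\max g$, we get $\max f\le M^{(q-1)^2}$. Both maxima are at least $1$, and
$$\max f\cdot\max g\le M^{q(q-1)}=e^\Lambda. \tag{5}$$
As $\mathbb Ef,\mathbb Eg\le1$, the number $\kappa=\lambda-\mathbb Ef\,\mathbb Eg$ is positive. By (4),
$$\kappa=\operatorname{Cov}(g,Af)=\lambda\operatorname{Cov}(g,g^s)=\lambda\operatorname{Cov}(f,f^s). \tag{6}$$
In particular, neither $f$ nor $g$ is constant.

For nonconstant $h\ge0$ let $\hat h=(h-\mathbb Eh)/\sqrt{\operatorname{Var}h}$. We claim that
$$\frac{\operatorname{Cov}(h,h^s)}{\operatorname{Var}h}\ \ge\ s\Big(\frac{\mathbb Eh+\mathbb E[\hat h^2h]}2\Big)^{s-1}\ \ge\ s(\max h)^{s-1}. \tag{7}$$
Indeed, if $h'$ is an independent copy of $h$, convexity of $u\mapsto u^{s-1}$ gives
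$$\operatorname{Cov}(h,h^s)=\tfrac12\mathbb E\big[(h-h')(h^s-h'^s)\big]\ge\tfrac s2\,\mathbb E\Big[(h-h')^2\Big(\frac{h+h'}2\Big)^{s-1}\Big].$$
Now apply Jensen's inequality with the probability density $(\hat h-\hat h')^2/2$.

It is well known that hypercontractivity forces $\rho\le s$. For admissible kernels there is a partial converse.

**Proposition 5.** *If a $\Lambda$-admissible kernel has $\Vert A\Vert>1$, then $\rho^2e^{(1-s)\Lambda}>s^2$. If in addition $s^2\Lambda\le\log2$, then $\rho\ge s-o(1-s)$ as $\alpha\to1/2$, uniformly over such kernels.*

*Proof.* By (5), (6) and (7),
$$\rho\ge\mathbb E[\hat g\,A\hat f]=\frac{\kappa}{\sqrt{\operatorname{Var}f\operatorname{Var}g}}>s\,e^{-(1-s)\Lambda/2}.$$
This is the first claim.

Under the additional assumption $\Lambda$ stays bounded, so the right side tends to $1$. As $A$ is an $L^2$ contraction, both $\hat g-A\hat f$ and $\hat f-A^*\hat g$ tend to zero in $L^2$. Hence so does $\hat f-A^*A\hat f$.

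Proposition 4 gives $|A\hat f|\le\sqrt\xi\le1$, and therefore $|A^*A\hat f|\le1$. A function of $L^2$ norm $1$ that is within $o(1)$ of a function bounded by $1$ has its square within $o(1)$ of $1$ in $L^1$. This applies to $\hat f$ and $\hat g$. Since $f$ and $g$ are bounded by (5), we obtain $\mathbb E[\hat f^2f]\le1+o(1)$ and $\mathbb E[\hat g^2g]\le1+o(1)$. Using the first inequality of (7) in the display above now yields $\rho\ge s(1+o(1))^{s-1}=s-o(1-s)$. ∎

### 4.4 Small orders

For large $q$, Propositions 4 and 5 give hypercontractivity only up to $\Lambda\approx\frac12\log q$. The true threshold is twice as large.

**Theorem 6.** *There are absolute constants $c_0,q_0>0$ such that, if $q\ge q_0$ and*
$$\Lambda=\log q-c_0\frac{\log^2q}q,$$
*then every $\Lambda$-admissible kernel has $\Vert A\Vert=1$.*

The proof splits according to how far $Af$ falls below its upper bound $M$. A large fall forces $\mathbb Ef$ to be too small for $\Vert Af\Vert_q$ to exceed $1$. A small fall forces $f$ to be bounded outside a negligible set, and then the maximal correlation decides the matter.

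*Proof.* Write $L=\log q$ and $\Lambda=L-\delta$, and take $q$ so large that $\delta\le1$. All implied constants are absolute and independent of $c_0$. Suppose that $\lambda=\Vert A\Vert>1$, and let $f,g,\kappa$ be as in Section 4.3. Put $z=Af/M\in[0,1]$, and define $b,d,V$ by
$$\min z=1-\frac bq,\qquad\mathbb Ez=1-\frac dq,\qquad\frac1M=1-\frac Vq.$$
Then $0<b\le q$. From the definitions of $M$ and $\xi$,
$$qV=\Lambda+O(L/q),\qquad q^2\xi=\Lambda\,(1+O(1/q)). \tag{8}$$

*Case 1: $b\ge q^{-1/4}$.* Bounding $z^q$ by its chord on $[1-b/q,1]$ gives $\mathbb Ez^q\le1-d(1-e^{-b})/b$. On the other hand, $\mathbb Ez^q=(\lambda/M)^q>(1-V/q)^q\ge1-V$. Hence
$$d<\frac{Vb}{1-e^{-b}}. \tag{9}$$

We next bound $d$ from below. Let $t\ge0$, $\tau=t/(q+t)$ and $\varphi(u)=(1-\tau u)_+^q$. For $u\ge0$,
$$\varphi(u)=\varphi(1)+\varphi'(1)(u-1)+(u-1)^2\int_0^1(1-\theta)\,\varphi''(1+\theta(u-1))\,d\theta.$$
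Since $\varphi''$ is nonincreasing, the integral is largest at $u=0$, where it equals $\varphi(0)-\varphi(1)+\varphi'(1)\le1$. By Proposition 4, therefore, $\mathbb E\varphi(k_x)\le(1-\tau)^q+\xi$ for every $x$.

Choose $x$ minimizing $z$. Hölder's inequality and $(1-\tau)^{-q}\le e^t$ give
$$\mathbb E[(1-\tau k_x)f]\le\big((1-\tau)^q+\xi\big)^{1/q}\le(1-\tau)\Big(1+\frac{\xi e^t}q\Big).$$
The left side equals $M(\mathbb Ez-\tau\min z)=M(1-\tau)\big(1-d/q+t(b-d)/q^2\big)$. Rearranging, and using $M\ge1$, we get
$$V+\frac{tb}q-\xi e^t\le\Big(1+\frac tq\Big)d.$$
Insert (9) and multiply by $q/b$. With $\chi(b)=\frac1b-\frac1{e^b-1}\in[0,1]$, the result is
$$t-\frac{q\xi e^t}b<qV(1-\chi(b))+\frac{tV}{1-e^{-b}}.$$
Take $t=\log\frac b{q\xi}$. By (8), $t=L+\log(b/\Lambda)+O(1/q)$, which lies in $[0,2L]$ for large $q$. Using (8) again, we obtain
$$\delta+\Psi(b)\le O\Big(\frac{L^2}{q\min(b,1)}\Big), \tag{10}$$
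where
$$\Psi(b)=\log\frac b\Lambda-1+\Lambda\chi(b)=\Big(\frac\Lambda b-1-\log\frac\Lambda b\Big)-\frac\Lambda{e^b-1}.$$
There are three ranges of $b$, and (10) fails in each of them for large $q$.

- Let $q^{-1/4}\le b\le\sqrt L$. From $e^b-1\ge b+b^2/2$ we get $\chi(b)\ge1/(b+2)$. Thus $\Psi(b)\ge\Lambda/3-L/4-\log L-1$ if $b\le1$, and $\Psi(b)\ge\Lambda/(\sqrt L+2)-\log L-1$ otherwise. Both bounds tend to infinity, while the right side of (10) tends to zero.
- Let $\sqrt L\le b\le\Lambda-1$. Then $\Lambda/b\ge1+1/L$, so $\Psi(b)\ge\frac1{3L^2}-2Le^{-\sqrt L}\ge\frac1{4L^2}$. This exceeds the right side of (10).
- Let $b\ge\Lambda-1$. Then $\Psi(b)\ge-\Lambda/(e^b-1)\ge-O(L/q)$, so (10) gives $\delta\le CL^2/q$ with $C$ absolute. We choose $c_0>C$.

*Case 2: $b<q^{-1/4}$.* By (4), $\min g/\max g\ge(1-b/q)^{q-1}\ge1-b$. As $\min g\le1$, this gives $g\le2$ and $g-\min g\le2b$. Consequently
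$$f^s\le A^*g=\mathbb Eg+\mathbb E_P[(g-\min g)(k-1)]\le1+2b\,\mathbb E_P(k-1)_+.$$
On the set $H=\{f>2\}$ we have $f^s-1\ge(\log2)/q$, and so $\mathbb E_P(k-1)_+\ge\frac14q^{-3/4}$ there. By Jensen's inequality,
$$\nu(H)\big(1+\tfrac14q^{-3/4}\big)^q\le\mathbb E_\nu\mathbb E_P\max(1,k)^q\le1+m\le3.$$
Hence $\nu(H)\le3\exp(-q^{1/4}/8)$.

Write $f=f_1+f_2$ with $f_1=\min(f,2)$ and $f_2=(f-2)_+$. The formula for covariance in terms of an independent copy shows that $\operatorname{Cov}(f,f^s)\ge\operatorname{Cov}(f_1,f_1^s)$ and $\operatorname{Var}f\ge\operatorname{Var}f_2$. Also $\operatorname{Var}f_2\ge(1-\nu(H))\Vert f_2\Vert_2^2$, and $f\le q$ by (5). So (6) and (7) give
$$\operatorname{Var}g\le\frac{2\kappa}s,\qquad\operatorname{Var}f_1\le\frac{2\kappa}s,\qquad\Vert f_2\Vert_2^2\le\frac{2q\kappa}s.$$
By Hölder's inequality, $0\le Af_2\le M\nu(H)^{1/2-1/q}\Vert f_2\Vert_2$. Therefore
$$\kappa=\operatorname{Cov}(g,Af_1)+\operatorname{Cov}(g,Af_2)\le\frac{2\kappa}s\Big(\rho+M\sqrt q\,\nu(H)^{1/2-1/q}\Big).$$
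Proposition 4 gives $\rho/s=O(\sqrt L\,q^{-1/4})$, and $\nu(H)$ decays faster than any power of $q$. The right side is thus less than $\kappa$ for large $q$, a contradiction. ∎

## 5 The Z-channel and the critical radius

For $0<a<1$, let $Z_a$ be the binary channel with rows $(1,0)$ and $(a^q,1-a^q)$. Put
$$\Gamma=\frac{1-a^q}{1-a}\in[1+a,q],\qquad u=\Gamma^s.$$
The pattern of nonzero entries of $Z_a$ is preserved when input and output are exchanged and both are relabelled. This symmetry supplies a competitor to the product measure chosen by Sibson's mutual information.

**Proposition 7.** *We have $S_\alpha(Z_a)=\log\big(1+\frac{1-a}u\big)$. If $(1-a)(\Gamma-1)>u-1$, then $\mathcal C_{J,\alpha}(Z_a)<S_\alpha(Z_a)$.*

*Proof.* Let $\varepsilon=1-a^q$, $t=u-a$ and $P=(t,1)/(1+t)$. In the notation of the proof of Proposition 3, $v=(u,\varepsilon^\alpha)/(1+t)$. The two partial derivatives of (3) at $P$ are proportional to $\Gamma$ and $a\Gamma+\varepsilon$, which are equal. By strict convexity, $P$ is the unique maximizer of $I_\alpha(\cdot,Z_a)$. Moreover
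$$\sum_yv(y)^q=\Gamma(1+t)^{1-q},\qquad\nu=\frac{(u,1-a)}{1+t}.$$
So $S_\alpha(Z_a)=D_\alpha(\mathbb P_{X,Y}\Vert P\otimes\nu)=\log\frac{1+t}u$, as claimed.

Now let $\mu'=(1-a,u)/(1+t)$ and $\nu'=(1,t)/(1+t)$. The masses on the three possible input–output pairs are as follows.

| | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $(1+t)\,\mathbb P_{X,Y}$ | $t$ | $a^q$ | $\varepsilon$ |
| $(1+t)^2\,P\otimes\nu$ | $tu$ | $u$ | $1-a$ |
| $(1+t)^2\,\mu'\otimes\nu'$ | $1-a$ | $u$ | $tu$ |

Replacing $P\otimes\nu$ by $\mu'\otimes\nu'$ changes the sum defining the divergence by a positive multiple of
$$(\varepsilon^\alpha-t^\alpha)\big((tu)^{1-\alpha}-(1-a)^{1-\alpha}\big).$$
The hypothesis says exactly that $\varepsilon>t$. Also $tu>1-a$, because $u>1$. Hence $J_\alpha(P,Z_a)<S_\alpha(Z_a)$.

Every other input distribution has $J_\alpha\le I_\alpha<S_\alpha(Z_a)$. Since $J_\alpha$ is continuous in the input distribution by (2), its supremum is attained and is less than $S_\alpha(Z_a)$. ∎

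**Theorem 8.** *The critical radius satisfies the following.*

1. *For every $0<\alpha<1/2$,*
$$\frac15\Big(\frac\alpha{1-\alpha}\Big)^2\log\frac1\alpha\ \le\ r(\alpha)\ \le\ 2\Big(\frac\alpha{1-\alpha}\Big)^2\log\frac1\alpha.$$
2. *As $\alpha\to0$, $\ r(\alpha)=\alpha^2\log\frac1\alpha+O\big(\alpha^3\log^2\frac1\alpha\big)$.*
3. *As $\alpha\to1/2$, $\ r(\alpha)=\log2-2(1-2\alpha)+o(1-2\alpha)$.*

*All three statements remain true if the infimum defining $r(\alpha)$ is restricted to Z-channels.*

*Proof.* Let $L=\log q$. We begin with the lower bounds.

For $\Lambda=L/5$, Proposition 4 gives
$$s^{-2}\rho^2e^{(1-s)\Lambda}\le\sqrt{8/q}\,\Lambda e^\Lambda=\frac{\sqrt8}5Le^{-3L/10}\le\frac{2\sqrt8}{3e}<1.$$
Propositions 3 and 5 then yield $r(\alpha)\ge s^2L/5$.

Proposition 3 and Theorem 6 yield $r(\alpha)\ge s^2(L-c_0L^2/q)$ for large $q$. This is the lower bound in part 2, since $s=\alpha(1+O(\alpha))$.

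For part 3, suppose that (1) fails for a finite channel of radius $R\le\log2$. Propositions 3, 4 and 5 with $\Lambda=R/s^2$ give
$$e^R-1\ge\rho^2\ge1-2(1-s)-o(1-s).$$
Hence $R\ge\log2-(1-s)-o(1-s)$. Note that $1-s\sim2(1-2\alpha)$.

For the upper bounds, suppose that (1) holds for $Z_a$. Proposition 7 and the concavity of $\Gamma\mapsto\Gamma^s$ give
$$1-a\le\frac{u-1}{\Gamma-1}\le s. \tag{11}$$
In particular $\Gamma\ge1+a\ge2-s$, and so
$$S_\alpha(Z_a)\le\log\big(1+s(2-s)^{-s}\big)<\log2. \tag{12}$$
As $a$ ranges over $(0,1)$, the radius of $Z_a$ takes every value in $(0,\log2)$. In view of (12), any upper bound on the radii of the Z-channels satisfying (1) is therefore an upper bound on the infimum of the radii of those violating it, and hence on $r(\alpha)$. The bound in (12) equals $\log2-(1-s)+o(1-s)$, which completes part 3.

Next, (11) gives
$$S_\alpha(Z_a)\le\frac{1-a}u\le\frac{1-\Gamma^{-s}}{\Gamma-1}\le\frac{s\log\Gamma}{\Gamma-1}. \tag{13}$$
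By Bernoulli's inequality and (11),
$$\Gamma=\frac1{1-a}\int_a^1qw^{q-1}\,dw\ge q\Big(1-\frac{1-a}{2s}\Big)\ge\frac q2. \tag{14}$$
Concavity of the logarithm now bounds (13) by
$$2s\,\frac{\log q-\log2}{q-2}\le2s\,\frac{\log q}{q-1}=2s^2L.$$
This completes part 1.

Finally, for large $q$, (11) and $q/2\le\Gamma\le q$ give $1-a\le(q^s-1)/(q/2-1)=O(L/q^2)$. Then (14) improves to $\Gamma\ge q-O(L)$, and (13) becomes $S_\alpha(Z_a)\le s^2L\,(1+O(L/q))$. This completes part 2. ∎

**Remark 1.** For products of finite channels, the condition $S_\alpha<r(\alpha)$ is needed only for each factor. Indeed, $J_\alpha$ is additive over independent pairs [8] and the radius is subadditive, so (1) passes to products.

**Remark 2.** Proposition 3 and the upper bound in part 2 show that Theorem 6 is optimal up to $O(\log^2q/q)$ in $\Lambda$. We do not determine the exact value of $r(\alpha)$ at any fixed order.

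## 6 Channels of larger radius

Proposition 2 gives
$$sR\le\Phi_\alpha(R)\le s\log\lceil e^R\rceil. \tag{15}$$
The two bounds agree when $e^R$ is an integer. We show that between these values it is the upper bound that is asymptotically correct at small orders.

**Theorem 9.** *For each real $t\ge1$ there is a constant $C(t)$ such that, for every $0<\alpha<1/2$ and every channel $W$,*
$$\mathcal C_{J,\alpha}(W)\le s\log t\quad\Longrightarrow\quad S_\alpha(W)\le\log\lfloor t\rfloor+C(t)\,\alpha.$$

The proof selects at most $\lfloor t\rfloor$ output letters that between them serve every input, by a greedy rule of the kind used in covering problems [9]. The selection is randomized, because a single letter may have arbitrarily small probability on a large alphabet.

*Proof.* By Proposition 1 we may assume that $W$ is finite. Let $n=\lfloor t\rfloor$. Since $t<n+1$, we can fix $\delta\in(0,1)$, depending only on $t$, such that
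$$\gamma:=\frac1t-\Big(\frac1{\sqrt{n+1}}+\sqrt{2\delta}\Big)^2>0.$$

Apply the minimax theorem to (2), using the convex hull of the compact set of vectors $(F_\alpha(W_x,Q))_{x\in S}$. It gives a finitely supported distribution $\pi$ on $\mathcal P(T)$ with
$$\mathbb E_\pi F_\alpha(W_x,Q)\ge1/t\qquad\text{for all }x. \tag{16}$$
Let $\mu=\mathbb E_\pi Q$. For $Q$ in the support of $\pi$, let $B_Q=\{y:Q(y)\ge\delta\mu(y)>0\}$. Then $Q(B_Q^c)\le\delta$.

*Selecting the letters.* Start with $U=\emptyset$ and with $\mathcal R$ equal to the support of $\pi$. At each step form
$$H=\Big\{y:\ \pi\{Q\in\mathcal R:y\in B_Q\}>\frac1{n+1}\Big\}.$$
If $\mu(H)<\delta$, stop. Otherwise draw $y$ from $\mu(\cdot\mid H)$, add it to $U$, and delete from $\mathcal R$ every $Q$ with $y\in B_Q$.

Each draw deletes mass greater than $1/(n+1)$, so there are at most $n$ draws. If $\sigma(y)$ denotes the probability that $y$ belongs to the final set $U$, then
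$$\sum_y\sigma(y)\le n,\qquad\sigma\le\frac n\delta\,\mu. \tag{17}$$

*Every input is served.* Fix $x$, and consider $\mathcal R$ and $H$ when the procedure stops. Since $F_\alpha\le F_{1/2}$, the Cauchy–Schwarz inequality gives
$$\sqrt{F_\alpha(W_x,Q)}\le\sqrt{W_x(B_Q\setminus H)}+\sqrt{Q(B_Q^c\cup H)}.$$
The definition of $H$ gives $\mathbb E_\pi[1_{\mathcal R}W_x(B_Q\setminus H)]\le1/(n+1)$, and the stopping rule gives $\mathbb E_\pi Q(B_Q^c\cup H)\le2\delta$. By Minkowski's inequality, $\mathbb E_\pi[1_{\mathcal R}F_\alpha(W_x,Q)]\le1/t-\gamma$.

The deleted $Q$ therefore contribute at least $\gamma$ to (16). Setting
$$b_x(y)=\mathbb E_\pi\big[F_\alpha(W_x,Q)\,1_{\{y\in B_Q\}}\big],$$
we get $\sum_{y\in U}b_x(y)\ge\gamma$. So $U$ always meets the nonrandom set $G_x=\{y:b_x(y)\ge\gamma/n\}$, and hence
$$\sigma(G_x)\ge1. \tag{18}$$

*Comparing $W_x$ with $\mu$ on $G_x$.* On the support of $\mu$, let $\Delta=(1-(W_x/\mu)^\alpha)_+$. On $B_Q$ we have $W_x/\mu\ge\delta W_x/Q$, whence
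$$\Delta\le\alpha\log(1/\delta)+\big(1-(W_x/Q)^\alpha\big)_+.$$
Write $F=F_\alpha(W_x,Q)\in[0,1]$. Summing over the support of $Q$ and using $(w^\alpha-1)_+\le\alpha w$, we have
$$\sum Q\big(1-(W_x/Q)^\alpha\big)_+=1-F^\alpha+\sum Q\big((W_x/Q)^\alpha-1\big)_+\le\alpha\log\frac eF.$$
Since $F\log(e/F)\le1$, it follows that $F\sum_{B_Q}Q\Delta\le\alpha\log(e/\delta)$.

Use $\mu\le Q/\delta$ on $B_Q$ and average over $\pi$. This gives $\sum\mu\,b_x\Delta\le\frac\alpha\delta\log\frac e\delta$. By (17) and the definition of $G_x$,
$$\sum_{G_x}\sigma\Delta\le C_1\alpha,\qquad C_1=\frac{n^2}{\gamma\delta^2}\log\frac e\delta. \tag{19}$$

*Conclusion.* Let $Q_\star$ be $\sigma$ normalized to a probability measure. It does not depend on $x$. By (17), (18) and (19),
$$\sum W_x^\alpha Q_\star^{1-\alpha}\ge n^{\alpha-1}\Big(\frac\delta n\Big)^\alpha\sum_{G_x}\sigma\,(W_x/\mu)^\alpha\ge\frac{\delta^\alpha}n(1-C_1\alpha).$$
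If $C_1\alpha\le1/2$, this gives
$$S_\alpha(W)\le\frac{\log n+\alpha\log(1/\delta)+2C_1\alpha}{1-\alpha},$$
which is a bound of the required form. If $C_1\alpha>1/2$, Proposition 2 gives $S_\alpha(W)\le\log t\le2C_1\alpha\log t$. ∎

**Corollary 1.** *For every fixed $R>0$,*
$$\lim_{\alpha\to0}\frac{\Phi_\alpha(R)}\alpha=\log\lceil e^R\rceil.$$

*Proof.* The upper bound follows from (15). If $1\le t<\lceil e^R\rceil$, then $\log\lfloor t\rfloor<R$. For small $\alpha$, Theorem 9 shows that no channel of radius at least $R$ has capacity at most $s\log t$. Let $t$ increase to $\lceil e^R\rceil$. ∎

**Remark 3.** The error term in Theorem 9 has the right order in $\alpha$ whenever $t=n+\varepsilon$ with $n$ an integer and $0<\varepsilon<1$. Add to the noiseless channel on $\{1,\dots,n\}$ one input with output distribution $w=(1-\varepsilon)\delta_1+\varepsilon\delta_{n+1}$. Giving weight $1/t$ to each of $\delta_1,\dots,\delta_n$ and weight $\varepsilon/t$ to $w$ satisfies (16), so the capacity is at most $s\log t$.

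This channel is the disjoint union of $n-1$ noiseless letters and $Z_a$, with $a=(1-\varepsilon)^\alpha$. Minimizing (3) shows that $e^{S_\alpha}$ is additive over disjoint unions. Proposition 7, together with $1-a\ge\alpha\varepsilon$ and $u\le q^s\le2$, then gives a radius of at least $\log(n+\alpha\varepsilon/2)$.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4 (1976), 925–939.

[2] G. Aishwarya and M. Madiman. Conditional Rényi entropy and the relationships between Rényi capacities. arXiv:2005.00876, 2020.

[3] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inform. Theory* 41 (1995), 26–34.

[4] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60 (2014), 3797–3820.

[5] A. Gautier, M. Hein and F. Tudisco. Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447, 2020.

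[6] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami. Umlaut information. arXiv:2503.18910, 2025.

[7] J. Glimm. Boson fields with nonlinear self-interaction in two dimensions. *Comm. Math. Phys.* 8 (1968), 12–25.

[8] A. Lapidoth and C. Pfister. Two measures of dependence. *Entropy* 21 (2019), 778. arXiv:1607.02330.

[9] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13 (1975), 383–390.

[10] B. Nakiboğlu. The Rényi capacity and center. *IEEE Trans. Inform. Theory* 65 (2019), 841–860. arXiv:1608.02424.

[11] L. Schmitt, F. Girardi and L. Burri. Tumula information and doubly minimized Petz Rényi lautum information. arXiv:2603.17005, 2026.

[12] R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 14 (1969), 149–160.

[13] M. Tomamichel and M. Hayashi. Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. *IEEE Trans. Inform. Theory* 64 (2018), 1064–1082.

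[14] F.-Y. Wang. Spectral gap for hyperbounded operators. *Proc. Amer. Math. Soc.* 132 (2004), 2629–2638.
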